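# A Short Proof of Global Convergence for the Scaled Two-Step BFGS Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Biglari, Ebadian and Foroutan that their scaled two-step BFGS method, in which two-step updates alternate with single-step updates, converges on uniformly convex functions under a Wolfe line search. The Hessian approximations grow at most linearly in norm, whereas gradients bounded away from zero would force their determinants to grow exponentially. The proof needs no trace formula, potential function or angle estimate. It gives no rate of convergence.

**Mathematics Subject Classification.** 90C53.

**Keywords.** Unconstrained optimization, BFGS method, two-step quasi-Newton methods, self-scaling, global convergence.

## 1. Introduction

Consider the problem
$$\min_{x\in\mathbb R^n} f(x),$$
where $f$ is twice continuously differentiable. Write $g_k=\nabla f(x_k)$. A quasi-Newton method maintains a symmetric positive definite matrix $B_k$ and takes the step
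$$x_{k+1}=x_k+s_k,\qquad s_k=-\alpha_kB_k^{-1}g_k. \tag{1.1}$$
We put $y_k=g_{k+1}-g_k$ and $d_k=-g_k^Ts_k$. The steplength $\alpha_k>0$ is required to satisfy the Wolfe conditions, which in this notation read
$$f(x_k)-f(x_{k+1})\ge\sigma_0d_k,\qquad y_k^Ts_k\ge(1-\sigma_1)d_k, \tag{1.2}$$
with $0<\sigma_0<\sigma_1<1$. The strong Wolfe conditions imply (1.2).

The BFGS method builds $B_{k+1}$ from the pair $(s_k,y_k)$. Self-scaling variants also multiply the old information by a scalar; see Oren and Luenberger [10], Al-Baali [1] and Al-Baali and Khalfan [2]. The two-step methods of Ford and Moghrabi [7,8] combine the last two pairs. Biglari, Ebadian and Foroutan [3] joined these devices, and their main result [3, Theorem 3.2] is global convergence on uniformly convex functions.

The standard convergence proofs descend from Powell [12], who combined the recursions for the trace and the determinant of $B_k$. Byrd, Nocedal and Yuan [5] extended his analysis. The proof in [3] bounds two curvature quotients, each in two cases, and then refers to [5] for the rest. The shortest earlier BFGS proofs we know use the potential $\operatorname{tr}B-\ln\det B$ of Byrd and Nocedal [4]; see [9, Theorem 6.5] and the recent treatment by Ding, Jin, Yang and Zhou [6]. Xie [14] avoids the trace of $B_k$ for ordinary BFGS on classes of nonsmooth convex functions, using principal minors of $B_k^{-1}$ and the energy $(x_k-x^*)^TB_k(x_k-x^*)$. All these arguments keep track of how much the negative rank-one term of the update removes from the trace or the energy.

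Our observation is that, in bounding $B_k$ from above, this term can simply be discarded. For ordinary BFGS the whole proof then rests on three immediate estimates:
$$\|B_k\|=O(k),\qquad \alpha_k\|g_k\|^2\le\|B_k\|\,d_k,\qquad \det B_{k+1}\ge\frac{1-\sigma_1}{\alpha_k}\det B_k .$$
Suppose that the gradients stay away from zero. Since $\sum d_k<\infty$, the first two estimates make the average steplength tend to zero. The third then makes $\det B_k$ grow exponentially, contradicting the first.

The ingredients are classical. The determinant formula goes back to Pearson [11], and its use to bound products of steplengths from below is found in [5,12]. Powell [13] showed that linear growth of $\|B_k\|$ suffices for the convergence of trust region methods. We have not seen a line search BFGS proof completed from this crude bound and the determinant alone.

Section 2 describes the update. Section 3 proves the theorem of [3] and records two extensions, and Section 4 concludes.

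## 2. The Self-Scaling Update of the Two-Step BFGS Method

Set $s_{-1}=y_{-1}=0$. Given scalars $\gamma_k$ and $\lambda_k$, the method forms
$$r_k=s_k-\gamma_ks_{k-1},\qquad w_k=y_k-\gamma_ky_{k-1},\qquad \rho_k=w_k^Tr_k,$$
and updates
$$B_{k+1}=\lambda_k\left(B_k-\frac{B_kr_kr_k^TB_k}{r_k^TB_kr_k}\right)+\frac{w_kw_k^T}{\rho_k}. \tag{2.1}$$
The update is *single-step* if $\gamma_k=0$ and *two-step* otherwise. We write
$$a_k=y_k^Ts_k+\gamma_k^2\,y_{k-1}^Ts_{k-1},\qquad b_k=\frac{r_k^TB_kr_k}{\rho_k},$$
so that
$$a_k-\rho_k=\gamma_k\,(y_{k-1}^Ts_k+y_k^Ts_{k-1}). \tag{2.2}$$

We need only three properties of the parameters chosen in [3]. Here $\nu_1,\nu_3>0$ are the constants of that paper.

First, the method starts with a single-step update, and each two-step update is followed by a single-step one [3, end of Sect. 2]:
$$\gamma_0=0,\qquad \gamma_{k-1}\gamma_k=0\quad(k\ge1). \tag{2.3}$$

Second, a nonzero $\gamma_k$, including the fallback value $1/3$, is accepted only if the right side of (2.2) is nonpositive or if $\rho_k>\nu_1$ [3, (3.2) and Algorithm 3.1]. Since $\rho_k=a_k$ when $\gamma_k=0$, every iteration satisfies
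$$\rho_k\ge\min\{a_k,\nu_1\}. \tag{2.4}$$

Third, the scaling factor, which is based on $\min\{1,1/b_k\}$, satisfies [3, (3.3)]
$$\nu_3\le\lambda_k\le1. \tag{2.5}$$

The interpolation formula for $\gamma_k$ and the other safeguards of [3] play no part below.

We next recall the algebra of (2.1). If $B_k$ is positive definite, $\rho_k>0$ and $0<\lambda_k\le1$, then $B_{k+1}$ is positive definite and
$$B_{k+1}r_k=w_k,\qquad B_{k+1}\preceq B_k+\frac{w_kw_k^T}{\rho_k},\qquad \det B_{k+1}=\frac{\lambda_k^{n-1}}{b_k}\det B_k, \tag{2.6}$$
where $\preceq$ is the positive semidefinite order.

The first relation follows by substitution. For the others, choose $P$ with $P^TB_kP=I$ whose first column is a multiple of $r_k$, and let $v=P^Tw_k/\sqrt{\rho_k}$. Then $v_1^2=1/b_k$ and
$$P^TB_{k+1}P=\lambda_k(I-e_1e_1^T)+vv^T\preceq I+vv^T .$$
The middle expression equals $LL^T$ for the triangular matrix $L=[\,v,\sqrt{\lambda_k}\,e_2,\dots,\sqrt{\lambda_k}\,e_n]$. It is therefore positive definite, with determinant $\lambda_k^{n-1}/b_k$.

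## 3. Convergence Analysis

The following scheme contains Algorithm 3.1 of [3]. We take the stopping tolerance to be zero, since a positive tolerance only truncates the run.

**Algorithm 3.1.** *Given $x_0$ and a symmetric positive definite $B_0$, repeat for $k=0,1,\dots$:*

1. *Stop if $g_k=0$.*
2. *Take the step (1.1), with $\alpha_k$ satisfying (1.2).*
3. *Choose any $\gamma_k$ and $\lambda_k$ satisfying (2.3)–(2.5).*
4. *Compute $B_{k+1}$ from (2.1).*

Our hypotheses on $f$ are those of [3]. All norms are Euclidean.

**Assumption 3.1.** *The function $f$ is twice continuously differentiable, the set $\Omega=\{x:f(x)\le f(x_0)\}$ is bounded and convex, and $mI\preceq\nabla^2f(x)\preceq MI$ on $\Omega$ for some constants $0<m\le M$.*

Thus $f$ has a unique minimizer $x^*$. Let $D$ be the diameter of $\Omega$.

The algorithm is well defined. Indeed, if $B_k$ is positive definite and $g_k\neq0$, then (1.1) is a descent step. A steplength satisfying (1.2) exists because $f$ is smooth and bounded below [9, Lemma 3.1]. Inductively, (1.2) gives $a_k>0$, so $\rho_k>0$ by (2.4), and $B_{k+1}$ is positive definite.

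By (1.2), the iterates lie in $\Omega$ and $\sum d_k<\infty$. Since $y_k=\bar G_ks_k$, where $\bar G_k$ is the mean of the Hessian over $[x_k,x_{k+1}]$, we have the usual bounds
$$m\|s_k\|^2\le y_k^Ts_k,\qquad \|y_k\|^2\le M\,y_k^Ts_k,\qquad \|y_k\|\le M\|s_k\|. \tag{3.1}$$

**Theorem 3.2.** *Under Assumption 3.1, for every symmetric positive definite $B_0$, Algorithm 3.1 either stops at $x^*$ or generates a sequence converging to $x^*$.*

*Proof.* The only stationary point in $\Omega$ is $x^*$, so we may assume that the algorithm does not stop. We first note that, for a constant $C\ge1$,
$$a_k\le C\rho_k\qquad\text{for all }k. \tag{3.2}$$
By (2.4), only the case $\rho_k\ge\nu_1$ needs attention. From (2.2) and (3.1),
$$a_k-\rho_k\le2MD\,|\gamma_k|\,\|s_{k-1}\|\le2MD\sqrt{a_k/m}\le\frac{a_k}{2}+\frac{2M^2D^2}{m},$$
so $C=2+4M^2D^2/(m\nu_1)$ will do.

*The norm.* By (3.1) and (3.2),
$$\|w_k\|^2\le2\|y_k\|^2+2\gamma_k^2\|y_{k-1}\|^2\le2Ma_k\le2MC\rho_k .$$
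Hence (2.6) gives $\|B_{k+1}\|\le\|B_k\|+2MC$, and for a constant $K$,
$$\|B_k\|\le K(k+1). \tag{3.3}$$

*The determinant.* Let $\chi_k=0$ if $\gamma_k=0$, and $\chi_k=1$ otherwise. When $\chi_k=1$, the preceding update was single-step, so $B_ks_{k-1}=y_{k-1}$. Also $s_k^TB_ks_k=\alpha_kd_k$ by (1.1). Therefore, using (1.2),
$$r_k^TB_kr_k\le2\alpha_kd_k+2\gamma_k^2\,y_{k-1}^Ts_{k-1}\le\frac{2a_k}{1-\sigma_1}(\alpha_k+\chi_k).$$
With $C_1=2C/(1-\sigma_1)$ and $c=\nu_3^{n-1}/C_1$, it follows from (3.2), (2.5) and (2.6) that
$$b_k\le C_1(\alpha_k+\chi_k),\qquad \det B_{k+1}\ge\frac{c}{\alpha_k+\chi_k}\det B_k. \tag{3.4}$$

*The contradiction.* Suppose that $\|g_k\|\ge\varepsilon>0$ for all $k$. By (3.3),
$$d_k=\alpha_k\,g_k^TB_k^{-1}g_k\ge\frac{\varepsilon^2\alpha_k}{K(k+1)},$$
so $\sum\alpha_k/(k+1)<\infty$. The mean steplength $\eta_N=\frac1N\sum_{k<N}\alpha_k$ therefore tends to zero. This is Kronecker's lemma: for each fixed $j$, we have $\limsup_N\eta_N\le\sum_{k\ge j}\alpha_k/(k+1)$.

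Take $N$ so large that $\eta_N\le1$. Then
$$\alpha_k\le\eta_N\,e^{\alpha_k/\eta_N},\qquad \alpha_k+1\le e^{\alpha_k/\eta_N}.$$
By (2.3), at least half of the indices $k<N$ have $\chi_k=0$. Use the first inequality for these indices and the second for the rest, to get $\prod_{k<N}(\alpha_k+\chi_k)\le\eta_N^{N/2}e^N$. Now (3.3) and (3.4) yield
$$\big(K(N+1)\big)^n\ \ge\ \det B_N\ \ge\ \left(\frac{c}{e\sqrt{\eta_N}}\right)^{N}\det B_0 .$$
The left side is a polynomial in $N$, while the right side eventually exceeds $2^N$. This is impossible.

Thus $\inf_k\|g_k\|=0$. By Taylor's theorem and convexity on $\Omega$,
$$\frac m2\|x_k-x^*\|^2\le f(x_k)-f(x^*)\le D\|g_k\|. \tag{3.5}$$
The middle term is decreasing, so it tends to zero, and $x_k\to x^*$. $\square$

The same proof gives two extensions, neither of which is needed for Theorem 3.2.

**Theorem 3.3.**

(a) *Suppose that Assumption 3.1 holds with $m=0$ and that the $\gamma_k$ are bounded. Then Algorithm 3.1 either stops at a minimizer or satisfies $f(x_k)\to\min f$.*

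(b) *Theorem 3.2 and part (a) remain true if (2.5) is weakened to $\nu_3\min\{1,1/b_k\}\le\lambda_k\le1$. In particular, they hold for $\lambda_k=\min\{1,1/b_k\}$ with no lower bound imposed.*

*Proof.* (a) Let $x^*$ be any minimizer. Positivity of $m$ was used only to prove (3.2) and to pass from function values to iterates in (3.5). If $|\gamma_k|\le\Gamma$, then $a_k\le(1+\Gamma^2)MD^2$, so (3.2) follows directly from (2.4).

(b) The bound (3.3) and the first inequality of (3.4) use only $0<\lambda_k\le1$. That inequality gives $b_k\le C_1e^{\alpha_k}$, so $\lambda_k\ge\nu_3e^{-\alpha_k}/C_1$. When $\eta_N\le1$, the lower bound for $\det B_N$ therefore holds with $c$ replaced by $c\,(eC_1)^{1-n}$, and the contradiction stands. $\square$

## 4. Conclusion

Global convergence of the alternating scaled two-step BFGS method on uniformly convex functions follows from comparing $\det B_k$ with the bound $\|B_k\|=O(k)$. The trace recursion, the lower bound on $w_k^Tr_k/\|r_k\|^2$ and the appeal to [5], all used in [3], are not needed. Nor are the potential function and Zoutendijk's angle condition of the textbook BFGS proof. With $\gamma_k=0$ and $\lambda_k=1$, Theorem 3.3(a) recovers Powell's convergence theorem for ordinary BFGS on convex functions with a bounded level set.

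The argument is qualitative. It does not give the rates that the potential function provides for ordinary BFGS [4,6], and we make no claim about the separate superlinear convergence statement [3, Theorem 3.3].

## References

[1] Al-Baali, M.: Global and superlinear convergence of a restricted class of self-scaling methods with inexact line searches, for convex functions. Comput. Optim. Appl. **9**, 191–203 (1998)

[2] Al-Baali, M., Khalfan, H.F.: A combined class of self-scaling and modified quasi-Newton methods. Comput. Optim. Appl. **52**, 393–408 (2012)

[3] Biglari, F., Ebadian, A., Foroutan, M.: Global convergence property of scaled two-step BFGS method. Mediterr. J. Math. **15**, 11 (2018)

[4] Byrd, R.H., Nocedal, J.: A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. SIAM J. Numer. Anal. **26**, 727–739 (1989)

[5] Byrd, R.H., Nocedal, J., Yuan, Y.: Global convergence of a class of quasi-Newton methods on convex problems. SIAM J. Numer. Anal. **24**, 1171–1190 (1987)

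[6] Ding, L., Jin, Q., Yang, J., Zhou, B.: On the complexity of the BFGS method for smooth convex optimization without strong convexity. arXiv:2608.16009 (2026)

[7] Ford, J.A., Moghrabi, I.A.: Multi-step quasi-Newton methods for optimization. J. Comput. Appl. Math. **50**, 305–323 (1994)

[8] Ford, J.A., Moghrabi, I.A.: Alternating multi-step quasi-Newton methods for unconstrained optimization. J. Comput. Appl. Math. **82**, 105–116 (1997)

[9] Nocedal, J., Wright, S.J.: Numerical Optimization, 2nd edn. Springer, New York (2006)

[10] Oren, S.S., Luenberger, D.G.: Self-scaling variable metric (SSVM) algorithms. Part I. Manag. Sci. **20**, 845–862 (1974)

[11] Pearson, J.D.: Variable metric methods of minimisation. Comput. J. **12**, 171–178 (1969)

[12] Powell, M.J.D.: Some global convergence properties of a variable metric algorithm for minimization without exact line searches. In: Cottle, R.W., Lemke, C.E. (eds.) Nonlinear Programming, SIAM-AMS Proceedings, vol. 9, pp. 53–72. American Mathematical Society, Providence (1976)

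[13] Powell, M.J.D.: On the global convergence of trust region algorithms for unconstrained minimization. Math. Program. **29**, 297–303 (1984)

[14] Xie, Y.: BFGS on convex nonsmooth functions: convergence and failure. arXiv:2611.39599 (2026)
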